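\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MOP}{\mathsf{MOP}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cw}{\operatorname{cw}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Per-Node Memory Occupancy of Tiled Matrix Programs:\\
A Logarithmic Threshold for Parameterized Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed matrix program fits in memory only if it fits on every node.
Banerjee, Ding and Reeser studied how to order the expressions of a program so
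that at most $k$ matrices are live at once, and conjectured that this problem is
fixed parameter tractable in $k$. We ask how far such a statement can extend when
the tilings over $p$ nodes are given and $k$ bounds the number of tiles on each
node. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we show that the best approximation
ratio of a fixed parameter algorithm is $\log_2p\pm O(\log\log p)$ for large fixed
$p$. The lower bound needs only copies and binary sums of one-tile matrices. The
matching algorithm works for all single-assignment programs. On two nodes, every
ratio below $3/2$ is already W[1]-hard.
\end{abstract}

\tableofcontents

\section{Introduction}
Large linear algebra computations are spread over many nodes because no single
node can hold their matrices. Each matrix is cut into tiles, and each tile stays
on its node for as long as the matrix is needed. The order in which independent
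expressions are evaluated then determines how much memory the program requires.

Banerjee, Ding and Reeser \cite{BDR} isolated this question in their study of
matrix tiling and called it the memory occupancy problem ($\MOP$). It asks for an
order that keeps at most $k$ matrices live at any time. They reduced cut-width to
$\MOP$, and conjectured that $\MOP$, like cut-width, is fixed parameter tractable
in $k$.

Counting live matrices is the right measure when the matrices have equal sizes and
are spread evenly over the nodes. Tilings need not behave this way. For example, a
matrix with few rows occupies only a few nodes under a row tiling, and a pipeline
stage keeps its matrices on its own nodes. Two orders that hold the same number of
tiles may then differ by a factor of $p$ on the fullest of the $p$ nodes. Thus an
exact algorithm for the total memory guarantees only a ratio of $p$ for the memory
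per node.

We determine the best ratio up to lower order terms. Logarithms are to base 2
unless another base is shown. For fixed $p$, the ratio
\[
 \log p-4\log\log p-8
\]
is W[1]-hard to attain whenever it is at least 1 (Theorem~\ref{thm:lower}). The
ratio
\[
 \rho(p)=\log p+\log\log(2p)+2
\]
is attained for all $p\ge2$ by an algorithm that is fixed parameter tractable in
$k$ and $p$ (Theorem~\ref{thm:upper}). The first bound is informative only for
large $p$, so we also prove hardness of every ratio below $3/2$ for all $p\ge2$
(Theorem~\ref{thm:two}). The conjecture of \cite{BDR} concerns a single memory, and
these results do not contradict it. They say how much of it can carry over to
separate memories.

\subsection{Problem Formulation}
We use the model of \cite[Section 7]{BDR}, with memory counted on each node.

\subsubsection{Tilings}
Let $V$ be the set of matrices. Their tilings are part of the input. We record
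only the \emph{footprint} $f(A)\in\mathbb N^p\setminus\{0\}$ of each matrix $A$,
whose $j$th coordinate is the number of tiles of $A$ on node $j$.

\subsubsection{Operations}
A program $\cP$ has a set $E$ of expressions and a set $O\subseteq V$ of outputs.
An expression reads some matrices and writes one. It \emph{uses} all of these.
Every matrix is used at least once and written at most once, and the dependencies
are acyclic. A \emph{schedule} is a linear order of $E$ in which the writer of each
matrix precedes its readers. There are no other precedence constraints, and no
expression is recomputed.

A program is \emph{plain} if every expression has the form $A=B$ or $A=B+C$, every
matrix is a single tile, there is one output, and every other matrix is read. Our
lower bounds for programs use only plain ones.

\subsubsection{Cost Model}
A matrix is \emph{live} from its first use to its last use, both included. An
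output stays live to the end. The \emph{load} at an expression is the total
footprint of the matrices live there. The \emph{peak} of a schedule is the largest
coordinate of any of its loads, and $\opt(\cP)$ is the least peak. With one node
and unit footprints this is $\MOP$.

For $\rho\ge1$, the problem $\MOP_p[\rho]$ is to distinguish $\opt(\cP)\le k$ from
$\opt(\cP)>\rho k$. The parameter is $k$.

\section{Related Work}
The closest earlier work is by Bodlaender, Gustedt and Telle \cite{BGT}. They
solve register allocation with rescheduling in linear time for a fixed number of
registers. They also report that with at least two register types the problem is
hard for the W-hierarchy. Colored versions of cut-width are W[$t$]-hard for all $t$
\cite{BFHWW}. Types and colors play the role of our nodes, so we do not claim exact
intractability as new. Our contribution is the approximation threshold, for which
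we know of no earlier bound that grows with $p$ from below or is sublinear in $p$
from above. With a single memory, one-shot pebbling has no constant-factor
approximation under the Small Set Expansion hypothesis \cite{APW}. That result is
about polynomial time and does not restrict fixed parameter algorithms. Recent work
on the choice of layouts \cite{EJKP} and on scheduling with a shared memory
\cite{L} addresses different objectives.

We borrow several ideas. Encoding a value by the non-decreasing delay of a chain
comes from parameterized scheduling \cite{vB,BGNS,BM}. Lemma~\ref{lem:amplify} is
an elementary amplification in the spirit of \cite{BK22,GRS}. The adversary in
Section~\ref{sec:many} and the potential in Section~\ref{sec:alg} are adapted from
online load balancing \cite{ANR,AAFPW}, although our problem is offline. The
exchange of adjacent pieces in Lemma~\ref{lem:split} is the scalar argument behind
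typical sequences and dealternation \cite{BK96,BP,GPRTW}.

\section{A Network Model and Approximation Hardness}\label{sec:net}
We first pass to a simpler model, namely cut-width with vector weights. A
\emph{network} is a two-terminal series-parallel DAG whose arcs have weights in
$\mathbb N^p$. Zero weights are allowed. A \emph{run} is a topological order of
its vertices, and a \emph{moment} is a non-empty proper prefix of the run. The arcs
leaving the prefix are \emph{active}, and their total weight is the \emph{load} at
that moment. The \emph{width} of a run is the largest coordinate of any of its
loads. We write $\cw(\cN)$ for the least width of a run of $\cN$.

The \emph{breadth} of a single arc is 1. Breadths add under parallel composition,
and series composition takes their maximum. By induction, the number of active
arcs never exceeds the breadth.

\begin{lemma}\label{lem:program}
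Given a network $\cN$ of breadth at most $\beta$ and an integer $M\ge1$, with all
numbers in unary, one can build in polynomial time a plain program $\cP$ with
\[
 M\cw(\cN)\le\opt(\cP)\le M\cw(\cN)+\beta+3 .
\]
\end{lemma}

\begin{proof}
An arc of weight $w$ gets $Mw_j$ \emph{heavy} matrices on node $j$, for each $j$.
All other matrices are on node 1. Each vertex $v$ becomes a chain of expressions
that update an accumulator $Z$, which takes a fresh name at every update. The chain
of the source starts by copying an input matrix. Any other chain starts by copying
the final accumulator of one in-neighbor and adding those of the other
in-neighbors, one at a time. The final accumulator of the sink is the output.

To \emph{open} a heavy matrix $A$, the chain executes $A=Z$ and then $Z'=Z+A$. To
\emph{close} it, the chain executes $Z'=Z+A$. The chain of $v$ opens the matrices
of its outgoing arcs and closes those of its incoming arcs. Let their numbers on
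node $j$ be $o_j(v)$ and $i_j(v)$. First, for each $j$, the chain opens one and
then closes one matrix on node $j$, a total of $\min(o_j(v),i_j(v))$ times. It then
does the remaining openings, a copy $Z'=Z$ called the \emph{pivot}, and the
remaining closings.

In any schedule the pivots occur in the order of a run. Consider a moment $X$ of
that run, at the time its last pivot is executed. For each chain, count the heavy
matrices it has written on node $j$ minus those it has closed there. This count is
non-negative for $v\notin X$ and at least $o_j(v)-i_j(v)$ for $v\in X$. Summing
over $v$, the number of live matrices on node $j$ is at least $M$ times the $j$th
coordinate of the load at $X$. This proves the lower bound.

For the upper bound, execute the chains one after another along an optimal run.
During a chain, the number of live heavy matrices on a node exceeds the larger of
its initial and final values by at most one. The other live matrices are at most
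$\beta$ final accumulators of earlier chains and at most two more for the current
chain.
\end{proof}

\subsection{The Clock Construction}
A \emph{conflict system} $\Gamma$ has $\kappa$ variables with domain
$\{0,\dots,d-1\}$, and a graph on the pairs (variable, value) in which adjacent
pairs have different variables. An assignment selects $\kappa$ pairs. The system is
\emph{solvable} if some assignment selects an independent set. It is
\emph{$q$-blocked} if the pairs selected by every assignment contain a $q$-clique.
Thus unsolvable means 2-blocked. Deciding solvability is the Multicolored
Independent Set problem. It is NP-hard and W[1]-hard in $\kappa$, and under the
Exponential Time Hypothesis (ETH) it has no algorithm with running time
$g(\kappa)|\Gamma|^{o(\kappa)}$ for computable $g$ \cite[Chapters 13--14]{book}.

We encode $\Gamma$ by a \emph{clock}, which always holds some memory, and one
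\emph{reader} for each variable. A reader has to wait for prescribed loads of the
clock. The number of rounds by which it lags is the value of its variable.

The construction is used twice, so we list its ingredients abstractly. A
\emph{kit} consists of
\begin{itemize}
\item vectors $z^1,\dots,z^q$ (the \emph{letters}), $\mu$ (the \emph{marker}) and
$y^1,\dots,y^s$ (the \emph{separator});
\item a network, called the \emph{sweep};
\item a relation on vectors, read as ``$z$ \emph{passes} $t$''.
\end{itemize}
Let $K_j$ be the series composition of an arc of weight $\mu$, then $j$ sweeps,
then another arc of weight $\mu$. We require the following.
\begin{enumerate}
\item[(K1)] Each letter is the load at some moment of some run of the sweep.
\item[(K2)] In every run of $K_1$, some letter is passed by none of the loads.
\item[(K3)] No $y^i$ passes $\mu$.
\item[(K4)] No run of $K_1$ or $K_q$ has a non-decreasing sequence of moments whose
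loads pass $y^1,\dots,y^s$, respectively.
\end{enumerate}

Given a kit and $\Gamma$, list the $q$-cliques of $\Gamma$ and number the members
of each from 1 to $q$. Repeat the whole list $\kappa d$ times to obtain
$Q_1,\dots,Q_G$. Put $D=d+1$.

The clock is a series composition of $GD+d$ \emph{rounds}. A round consists of a
\emph{head} followed by a path with weights $y^1,\dots,y^s$. The head is $K_1$ in
rounds $D,2D,\dots,GD$ and $K_q$ in all other rounds.

Reader $i$ is a path with an odd number of arcs, all of weight zero. Its second,
fourth, \dots\ arcs are \emph{tests}, and each test is labeled by a vector. The
tests form $GD+1$ consecutive \emph{blocks}. The labels in a block are
\[
 \mu,\quad\text{at most one letter},\quad\mu,\quad y^1,\dots,y^s .
\]
If $(i,x)$ is the $a$th member of $Q_g$, then block $gD-x$ of reader $i$ contains
the letter $z^a$. The other blocks contain no letter. This is well defined, since
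$gD-x$ determines $g$ and $x$. Let $\cT(\Gamma)$ be the parallel composition of the
clock and the $\kappa$ readers. For a fixed kit it has polynomial size.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] If $\Gamma$ is solvable, then $\cT(\Gamma)$ has a run in which each test
is active at exactly one moment. At that moment no other test is active, and the
load of the clock equals the label of the test.
\item[(b)] If $\Gamma$ is $q$-blocked, then every run has a test whose label is
never passed by the load of the clock while the test is active.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(x_i)$ be a solution. Reader $i$ executes block $n$ during round $n+x_i$.
In round $gD$ its block has a letter only if $(i,x_i)\in Q_g$. Since $Q_g$ is a
clique, this holds for at most one reader. If it holds for one, we use (K1) to take
the sweep through that reader's letter. In every other round we take the $a$th
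sweep through $z^a$. The clock therefore shows the labels of each block, in order,
during the assigned round. To execute a test, pause the clock at the right load and
place the two ends of the test consecutively.

(b) Suppose every test has an active moment at which the clock passes its label,
and fix such a moment for each test. By (K3), the moments of the marker tests lie
in heads. Let $t(i,n)$ and $t'(i,n)$ be the rounds of the two marker tests in block
$n$ of reader $i$. By (K4),
\begin{equation}\label{eq:rounds}
 t(i,n)\le t'(i,n)<t(i,n+1)\qquad(1\le n\le GD).
\end{equation}
Hence the \emph{delay} $t(i,n)-n$ is non-decreasing in $n$. Comparing the numbers
of blocks and rounds shows that it lies in $\{0,\dots,d-1\}$.

So there are at most $\kappa(d-1)$ pairs $(i,n)$ at which the delay increases from
$n$ to $n+1$. Divide $1,\dots,GD$ into $\kappa d$ equal intervals, one for each
copy of the list of cliques. For some interval there are values $x_i$ such that
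reader $i$ has delay $x_i$ at both $n$ and $n+1$, for all $i$ and all $n$ in the
interval. The assignment $(x_i)$ selects a clique $Q_g$ from the corresponding copy
of the list. For each member $(i,x_i)$ of $Q_g$, the number $n=gD-x_i$ lies in the
interval. Then $t(i,n)=gD$ and $t(i,n+1)=gD+1$, so \eqref{eq:rounds} gives
$t'(i,n)=gD$. The letter of this block is therefore passed in the head of round
$gD$. This holds for all $q$ letters, contrary to (K2).
\end{proof}

\subsection{The Two-Node Problem}
\begin{theorem}\label{thm:two}
For all fixed $p\ge2$ and $1\le\rho<3/2$, the problem $\MOP_p[\rho]$ is W[1]-hard
on plain programs. Under ETH it cannot be solved in time $g(k)|\cP|^{o(k)}$ for any
computable $g$.
\end{theorem}

\begin{proof}
We use only two of the nodes. The letters are $z^1=(2,0)$ and $z^2=(0,2)$, the
marker is $(1,1)$, and the separator is $z^1,z^2,z^1$. A vector passes only itself.
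The sweep consists of two parallel paths, one with weights $(1,0),(0,1)$ and the
other with weights $(0,1),(1,0)$. Its three loads are $\mu$, a freely chosen
letter, and $\mu$. This gives (K1) and (K2), and (K3) is immediate. A head has at
most two moments with a load other than $\mu$, which gives (K4).

Obtain $\cN$ from $\cT(\Gamma)$ by giving each test with label $t$ the weight
$(2,2)-t$. If $\Gamma$ is solvable, Lemma~\ref{lem:clock}(a) gives
$\cw(\cN)\le2$. Otherwise, in every run some test with label $t$ is active while
the clock has a load $z\ne t$. Both vectors have coordinate sum 2, so
$z_j\ge t_j+1$ for some $j$. Hence $\cw(\cN)\ge3$.

The breadth of $\cN$ is $\kappa+2$. Apply Lemma~\ref{lem:program} with the least
integer $M>\rho(\kappa+5)/(3-2\rho)$, and put $k=2M+\kappa+5$. The optimum is at
most $k$ in the first case and at least $3M>\rho k$ in the second. Both claims
follow, since $k=O(\kappa)$.
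\end{proof}

For plain programs the exponent in Theorem~\ref{thm:two} has the right order. A
prefix of a schedule is determined by its maximal expressions in the dependency
order, and their results are all live. So a search through $|\cP|^{O(pk)}$ prefixes
decides whether $\opt(\cP)\le k$.

The conjecture in \cite{BDR} is also described in terms of cut-width over the
linear extensions of a given partial order. In that setting a precedence constraint
costs no memory, and two colors give hardness at a constant width.

\begin{corollary}
Given a multigraph with red and blue edges and a partial order on its vertices, it
is NP-complete to decide whether some linear extension has at most two edges of
each color across every cut.
\end{corollary}

\begin{proof}
Membership in NP is clear. Order the vertices of the network $\cN$ above by
reachability, and replace each arc of weight $(w_1,w_2)$ by $w_1$ red and $w_2$
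blue edges.
\end{proof}

\section{Memory Occupancy as Load Balancing}\label{sec:many}
So far a failed test has cost one extra unit of memory. We now place a whole
network inside each test, so that failures accumulate. In a good run the clock
sits on the nodes named by the test, and the inner network avoids those nodes.
During a failed test almost all of the clock sits elsewhere. For each place where
it might sit, we include an inner network designed to add load there.

To get the leading constant 1 we need many letters, and hence $q$-blocked systems
for large $q$.

\begin{lemma}\label{lem:amplify}
Fix $q\ge2$. From a conflict system $\Gamma$ one can build in polynomial time a
system $\Gamma_q$ that is solvable if $\Gamma$ is solvable, and $q$-blocked
otherwise. Its number $\kappa_q$ of variables depends only on $\kappa$ and $q$.
\end{lemma}

\begin{proof}
Put $\Gamma_2=\Gamma$. A variable of $\Gamma_{q+1}$ is a tuple $(x,y_1,\dots,y_q)$
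of one variable of $\Gamma$ and $q$ variables of $\Gamma_q$. Its values are the
corresponding tuples $(a,b_1,\dots,b_q)$. Two pairs with different variables, the
second written with primes, are adjacent if at least one of the following holds:
\begin{itemize}
\item $x=x'$ and $a\ne a'$;
\item $(x,a)$ and $(x',a')$ are adjacent in $\Gamma$;
\item $(y_t,b_t)$ and $(y'_t,b'_t)$ are adjacent in $\Gamma_q$ for some $t$.
\end{itemize}
Solutions of $\Gamma$ and $\Gamma_q$, applied in each coordinate, solve
$\Gamma_{q+1}$.

Suppose $\Gamma$ is unsolvable, and fix an assignment of $\Gamma_{q+1}$. For each
$x$, color the variables that start with $x$ by the first coordinate $a$ of their
values. If $q+1$ colors occur, we have a $(q+1)$-clique. Otherwise number the colors
within $1,\dots,q$. For some $t$, every variable of $\Gamma_q$ occurs as $y_t$ in a
tuple of color $t$. Indeed, if each $t$ had a missing $y_t$, then
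$(x,y_1,\dots,y_q)$ would have no color.

For this $t$, choose one such tuple for each variable of $\Gamma_q$. Their values
$b_t$ form an assignment of $\Gamma_q$. By induction we obtain a $q$-clique whose
members share $x$ and a value $a_x$. Since $\Gamma$ is unsolvable, some $(x,a_x)$
and $(x',a_{x'})$ are adjacent. Their two cliques together form a clique of size
$2q\ge q+1$.
\end{proof}

Fix an integer $r\ge2$ and a prime $\ell$ with $r^3<\ell\le2r^3$. We define a kit on
$p_0=r(\ell+2)$ nodes, named $(i,u)$ with $1\le i\le r$ and
$u\in\mathbb F_\ell\cup\{*,\#\}$. A set of nodes is identified with its indicator
vector. The $q=\ell^2$ letters are the lines
\[
 \{(i,a+bi):1\le i\le r\}\qquad(a,b\in\mathbb F_\ell).
\]
The marker is $\{(i,*):i\le r\}$, and the separator is the single vector
$\{(i,\#):i\le r\}$. The sweep consists of $r$ parallel paths. Path $i$ has $\ell$
arcs, of weights $\{(i,0)\},\dots,\{(i,\ell-1)\}$. Thus every load of the clock is a
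set of $r$ nodes. We say that $z$ passes $t$ if $|z\cap t|\ge2$.

The paths advance independently, which gives (K1). Conditions (K3) and (K4) hold
because the sets involved are disjoint. For (K2), the marker passes no letter, and
a run of the sweep has $r(\ell-1)+1\le r\ell$ moments. Two points determine a line,
so each load passes at most $\binom r2$ letters. Since $r\ell\binom r2<\ell^2$,
some letter is not passed.

\begin{lemma}\label{lem:nest}
Fix $p$ and $r$. Put $\theta=(2r-1)/(r-1)$ and $\Lambda=\log_\theta(p/(2p_0))$.
From $\Gamma$ one can build in polynomial time a network $\cN$ on $p$ nodes, of
breadth at most $(r+\kappa_q)^p$, such that $\cw(\cN)\le1$ if $\Gamma$ is solvable
and $\cw(\cN)>\Lambda$ otherwise.
\end{lemma}

\begin{proof}
A \emph{position} is a set $U$ of nodes together with a function
$h:U\to\mathbb N$ such that
\[
 \sum_{j\in U}\theta^{h(j)}=p .
\]
We call $h(j)$ the \emph{level} of $j$. It stands for load that outer clocks have
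already been forced to put on $j$. We define a network $\cN(h)$ by induction on
$|U|$.

If every level has fewer than $p_0$ nodes, $\cN(h)$ is one arc of weight zero.
Otherwise choose $p_0$ nodes of a common level $l$, put the kit on them, and build
$\cT(\Gamma_q)$. Consider a test with label $t$. For each set $Y$ of $r-1$ of these
nodes that is disjoint from $t$, obtain $h_{t,Y}$ by deleting $t$ from $U$ and
raising the levels in $Y$ by one. This is a position, because the sum changes by
\[
 -r\theta^l+(r-1)(\theta-1)\theta^l=0 .
\]
A \emph{trial} is the series composition of the networks $\cN(h_{t,Y})$ over all
$Y$. Replace the test by $\nu+1$ trials in series, where $\nu$ is the number of
vertices of the clock. Doing this for every test gives $\cN(h)$. We claim:
\begin{enumerate}
\item[(a)] If $\Gamma$ is solvable, $\cN(h)$ has a run whose loads are all subsets
of $U$.
\item[(b)] Otherwise every run of $\cN(h)$ has a load $w$ and a node $j\in U$ with
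$h(j)+w_j>\Lambda$.
\end{enumerate}

In the base case (a) is trivial. If $l$ is the highest level, then
$p<p_0(1+\theta+\dots+\theta^l)\le2p_0\theta^l$, since $\theta\ge2$. So
$l>\Lambda$, which is (b).

For the inductive step of (a), take the run of Lemma~\ref{lem:clock}(a). At the
moment of a test with label $t$, insert the runs of its inner networks given by
induction. The clock has load $t$ throughout, and the inner loads are subsets of
$U\setminus t$.

For (b), restrict the given run to $\cT(\Gamma_q)$. By Lemma~\ref{lem:clock}(b),
there is a test whose label $t$ is not passed at any time during its trials. One of
these $\nu+1$ trials has no vertex of the clock between its two terminals. During
this trial the clock has a constant load $z$ with $|z\cap t|\le1$. Choose
$Y\subseteq z\setminus t$ of size $r-1$. By induction, the copy of $\cN(h_{t,Y})$
in this trial has a load $w'$ and a node $j\in U\setminus t$ with
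$h_{t,Y}(j)+w'_j>\Lambda$. At that moment the whole load is at least $z+w'$, and
$h(j)+z_j\ge h_{t,Y}(j)$. This proves (b).

Let $\cN$ be the network of the position in which all $p$ nodes have level 0. The
recursion has depth at most $p$. Each step multiplies the size by at most a
polynomial in $|\Gamma|$ and the breadth by at most $r+\kappa_q$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all fixed $p\ge2$ and $\rho$ with $1\le\rho\le\log p-4\log\log p-8$, the
problem $\MOP_p[\rho]$ is W[1]-hard on plain programs.
\end{theorem}

\begin{proof}
The hypothesis forces $p\ge4$. Take $r=\lceil\log p\rceil+1\le2\log p$. Then
\[
 2p_0\le6r^4<2^7\log^4p,\qquad
 \log\theta=1+\log\Bigl(1+\frac1{2(r-1)}\Bigr)\le1+\frac1{\log p}.
\]
Therefore
\[
 \Lambda>\frac{\log p-4\log\log p-7}{1+1/\log p}\ge\log p-4\log\log p-8\ge\rho .
\]
Apply Lemma~\ref{lem:program} to the network of Lemma~\ref{lem:nest}, with
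$\beta=(r+\kappa_q)^p$ and $M=\lceil\rho/(\Lambda-\rho)\rceil(\beta+3)$. Put
$k=M+\beta+3$, which is a function of $\kappa$. If $\Gamma$ is solvable, the
optimum is at most $k$. Otherwise it exceeds $M\Lambda\ge\rho k$.
\end{proof}

\section{An Approximation Algorithm}\label{sec:alg}
We now show that Theorem~\ref{thm:lower} is tight up to $O(\log\log p)$. Let
$p\ge2$ and $k\ge1$, and put
\[
 W=2pk,\qquad \gamma=4(16W+1)(k+1)^p,\qquad \alpha_0=\gamma^{(2W+22)(2W+1)} .
\]
We append to every order of $E$ a dummy expression $e_\infty\notin E$ that reads
the outputs and writes nothing. This changes no peak, and now every matrix is live
exactly from its first use to its last.

A \emph{gap} of an order is a place between two consecutive expressions. A matrix
\emph{crosses} the gap if it has uses on both sides. The algorithm first finds an
order $\pi$, not necessarily a schedule, in which at most $W$ matrices cross each
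gap. A gap of $\pi$ marks every expression as left or right, and so divides any
ordering $\tau$ of a subset of $E$ into maximal one-sided segments. The
\emph{alternation} of $\tau$ is the largest number of segments over all gaps of
$\pi$.

\begin{algorithm}[ht]
\caption{$\mathsf{node\mbox{-}schedule}(\cP,k)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Form the graph on $V$ that joins matrices used by a common expression of $E$.
\STATE If $|O|>pk$, or the graph has no path decomposition with bags of size at
most $pk$, report $\opt(\cP)>k$ and stop. Otherwise compute such a decomposition.
\STATE Assign each expression to a bag containing its matrices, and let $\pi$ list
the expressions in the order of these bags.
\STATE Run the dynamic program of Section~\ref{sec:time}, which covers all
schedules of alternation at most $\alpha_0$ and peak at most $\rho(p)k$.
\STATE Return the schedule found. If there is none, report $\opt(\cP)>k$.
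\end{algorithmic}
\end{algorithm}

Line 2 is correct because the live sets of a schedule of peak at most $k$ form a
path decomposition with bags of size at most $pk$, and the last one contains $O$.
Line 3 is possible because the matrices of an expression form a clique. A matrix
that crosses a gap of $\pi$ is an output or belongs to the bag of the preceding
expression. So at most $W$ matrices cross that gap.

It remains to justify line 5. Fix a schedule $\sigma$ of peak at most $k$. Its gaps
too are crossed by at most $W$ matrices. We rearrange $\sigma$ recursively, letting
one part of the program wait while another part proceeds. The choice of where to
wait is governed by a load balancing potential.

\subsection{Rearranging a Schedule}
Let $s_A$ and $t_A$ be the first and last uses of $A$ in $\sigma$. We call them the
\emph{ends} of $A$. An ordering of $S\subseteq E$ is \emph{faithful} if, among the
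uses of each $A$ in $S$, it puts $s_A$ first whenever $s_A\in S$ and $t_A$ last
whenever $t_A\in S$. A faithful ordering of $E$ is a schedule with the same ends. A
\emph{$\sigma$-interval of $S$} is a subset that is consecutive in the restriction
of $\sigma$ to $S$.

A \emph{fragment} is a pair $(S,F)$ with $\emptyset\ne S\subseteq E$ and
$F\subseteq V$ such that
\begin{enumerate}
\item[(i)] every matrix with an end in $S$ belongs to $F$;
\item[(ii)] if an end of a matrix of $F$ lies between two elements of $S$ in
$\sigma$, then it belongs to $S$.
\end{enumerate}
For any $F\subseteq V$, let $v_F(e)\in[0,1]^p$ be $1/k$ times the total footprint
of the matrices of $F$ live at $e$ in $\sigma$. For a fragment and a faithful
ordering $\tau$ of $S$, define $v^\tau_F(e)$ in the same way, except that $e$ is
compared with the ends in $S$ according to $\tau$. By (ii), every other end of a
matrix of $F$ is before all of $S$ or after all of $S$.

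We also need the memory of a waiting part. Let $S'\subseteq S$ and $F'\subseteq F$,
and suppose that no matrix of $F'$ has an end in $S\setminus S'$. For a
$\sigma$-prefix $X$ of $S'$, call an end \emph{done} if it is in $X$ or before $S$.
Let $u_{F'}(X)$ be $1/k$ times the total footprint of the matrices $A\in F'$ for
which $s_A$ is done and $t_A$ is not. This is the contribution of $F'$ to
$v_F^\tau(e)$ whenever $e\in S\setminus S'$ and $X$ is the part of $S'$ that
precedes $e$ in $\tau$. Moreover $u_{F'}(X)\in[0,1]^p$. Indeed, in $\sigma$ these
matrices are all live at the last element of $X$, or at the first element of $S$ if
$X$ is empty.

Put $c=\log p$ and $\eta=1+c/(1+c)$, and define
\[
 w(L)=(\eta^{L_1},\dots,\eta^{L_p}),\qquad
 \Psi(L,v)=\sum_{j=1}^p\eta^{L_j}(1+cv_j).
\]
Here $L$ is the load of the waiting parts and $v$ is the load of the running part.

\begin{lemma}\label{lem:potential}
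If $u,v,v'\in[0,1]^p$ and $\ip{w(L)}{u+v}\le\ip{w(L)}{v'}$, then
$\Psi(L+u,v)\le\Psi(L,v')$.
\end{lemma}

\begin{proof}
By convexity $\eta^{u_j}\le1+(\eta-1)u_j$. Hence
\[
 \eta^{u_j}(1+cv_j)\le1+cv_j+(\eta-1)(1+c)u_j=1+c(u_j+v_j).
\]
Multiply by $\eta^{L_j}$ and sum over $j$.
\end{proof}

A \emph{task} $(S,F,L)$ is a fragment together with a vector $L\ge0$ such that
\[
 \Psi(L,v_F(e))\le(1+c)p\qquad\text{for all }e\in S .
\]
A \emph{solution} is a faithful ordering $\tau$ of $S$ such that every coordinate
of $L+v_F^\tau(e)$ is at most $\rho(p)$, for all $e\in S$. The triple $(E,V,0)$ is
a task, and its solutions are schedules of peak at most $\rho(p)k$.

A task can always be \emph{cut} into $\sigma$-intervals. Each interval is a task
with the same $F$ and $L$, and their solutions, concatenated in the order of
$\sigma$, solve the original task.

A task with $S=\{e\}$ is solved by its only ordering. To see this, put $v=v_F(e)$.
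Lemma~\ref{lem:potential} gives $\Psi(L+v,0)\le\Psi(L,v)\le(1+c)p$. Since
$\log(1+x)\ge x$ on $[0,1]$ and $1+c\le p$, we get
\[
 L_j+v_j\le\frac{\log((1+c)p)}{\log\eta}
 \le\bigl(c+\log(1+c)\bigr)\Bigl(1+\frac1c\Bigr)\le c+\log(1+c)+2=\rho(p).
\]

For $R\subseteq E$, let $\alpha(R)$ be the least positive integer such that every
task on a $\sigma$-interval of $R$ has a solution of alternation at most
$\alpha(R)$. Put $\alpha(R)=\infty$ if there is no such integer. We have just seen
that $\alpha(R)=1$ when $|R|\le1$. Our aim is $\alpha(E)\le\alpha_0$.

\begin{lemma}\label{lem:split}
If $R_1$ and $R_2$ are disjoint and at most $4W$ matrices are used in both, then
$\alpha(R_1\cup R_2)\le\gamma\max(\alpha(R_1),\alpha(R_2))$.
\end{lemma}

\begin{proof}
Take a task on a $\sigma$-interval of $R_1\cup R_2$. Cut it into at most $16W+1$
intervals so that every end of a shared matrix in it forms an interval by itself.
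Let $(S,F,L)$ be the task on one of the other intervals, and put $S_i=S\cap R_i$.
No matrix has an end in one $S_i$ and a use in the other. So every interleaving of
faithful orderings of $S_1$ and $S_2$ is faithful. Let $F_1$ be the set of matrices
with an end in $S_1$, and put $F_2=F\setminus F_1$.

Write $w=w(L)$, and choose $e_0\in S$ to maximize $\ip w{v_F(e_0)}$. Consider the
interleavings $\tau$ of $S_1$ and $S_2$, each kept in the order of $\sigma$, such
that
\begin{equation}\label{eq:scalar}
 \ip w{v_F^\tau(e)}\le\ip w{v_F(e_0)}\qquad\text{for all }e\in S .
\end{equation}
The restriction of $\sigma$ is one of them. Choose one with the fewest
\emph{pieces} $T_1,\dots,T_N$, where a piece is a maximal consecutive set from one
$S_i$. For $e\in T_t\subseteq S_i$ we have $v_F^\tau(e)=v_{F_i}(e)+u_t$, where
$u_t\in[0,1]^p$ is the memory of the other side while it waits. The coordinates of
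$u_t$ are multiples of $1/k$, so $z_t=\ip w{u_t}$ takes at most $(k+1)^p$ values.

Suppose we exchange $T_t$ and $T_{t+1}$, where $2\le t\le N-2$. Then $T_{t+1}$ runs
beside $u_{t-1}$ and $T_t$ runs beside $u_{t+2}$. No other load changes, and the
number of pieces drops. By minimality, $z_{t-1}\le z_{t+1}$ therefore implies
$z_t<z_{t+2}$. Let $s$ be the first $t$ with $z_{t-1}\le z_{t+1}$, or $s=N$ if
there is none. The odd and even subsequences of $z_1,\dots,z_s$ strictly decrease,
and those of $z_s,\dots,z_N$ strictly increase. Hence $N\le4(k+1)^p$.

Let $T_t\subseteq S_i$. The matrices with an end in $S_i$ belong to $F_i$, and the
matrices of $F_i$ have no end in $S\setminus S_i$. Since $T_t$ is a
$\sigma$-interval of $S_i$, the pair $(T_t,F_i)$ is a fragment. By
\eqref{eq:scalar} and Lemma~\ref{lem:potential}, $(T_t,F_i,L+u_t)$ is a task.
Reorder each piece by a solution of alternation at most $\alpha(R_i)$. This leaves
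every $u_t$ unchanged, so it solves $(S,F,L)$. Alternation is subadditive under
concatenation, and the bound follows.
\end{proof}

\subsection{Decomposing the Program}
The load bound survives any number of applications of Lemma~\ref{lem:split}, but
each application multiplies the alternation. We therefore need a decomposition
whose depth is bounded in terms of $W$.

For $R\subseteq E$, let $H[R]$ be the hypergraph on $R$ that has one hyperedge for
each matrix used only in $R$, namely its set of uses. A \emph{box} is the
intersection of a $\sigma$-interval and a $\pi$-interval of $E$. A \emph{region} is
a union of connected components of $H[X]$ for some box $X$. The components of a
region are regions. So is the intersection of a region with a box.

A \emph{boundary matrix} of a region is used both inside and outside it. Such a
matrix has a use outside the box, so it crosses one of the at most four gaps that
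bound the box. A region thus has at most $4W$ boundary matrices. Adding one region
at a time in Lemma~\ref{lem:split}, we get for disjoint regions $R_1,\dots,R_n$
\begin{equation}\label{eq:union}
 \alpha(R_1\cup\dots\cup R_n)\le\gamma^{n-1}\max_i\alpha(R_i).
\end{equation}

\begin{lemma}\label{lem:components}
If every component $C$ of a region $R$ has $\alpha(C)\le\alpha^*$, where
$\alpha^*\ge1$, then $\alpha(R)\le\gamma^{2W+1}\alpha^*$.
\end{lemma}

\begin{proof}
Cut the given task into at most $16W+1$ intervals, isolating the ends of the
boundary matrices of $R$. Let $(S,F,L)$ be the task on an interval with no such
end. Every matrix with an end in $S$ has all its uses in one component of $R$.

A component that meets $S$ without lying inside it has a hyperedge crossing one of
the two gaps of $\sigma$ that bound $S$. There are at most $2W$ such components.
Let $S_0$ be their part of $S$, and let $C_1,\dots,C_n$ be the components inside
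$S$, sorted by their first elements in $\pi$. Let $F_i$ be the set of matrices with
an end in $C_i$, and let $F_0$ be the rest of $F$.

Put $w=w(L)$. Choose a $\sigma$-prefix $X$ of $S_0$ that minimizes
$\ip w{u_{F_0}(X)}$, and put $u=u_{F_0}(X)$. For $e\in C_i$, let $X_e$ be the part
of $S_0$ before $e$ in $\sigma$. Then $v_F(e)\ge u_{F_0}(X_e)+v_{F_i}(e)$, and so
\[
 \ip w{u+v_{F_i}(e)}\le\ip w{v_F(e)} .
\]
By Lemma~\ref{lem:potential}, $(C_i,F_i,L+u)$ is a task. Since $v_{F_0}\le v_F$,
the triples $(X,F_0,L)$ and $(S_0\setminus X,F_0,L)$ are also tasks, when their
sets are non-empty. Concatenate the solutions in the order
\[
 X,\ C_1,\dots,C_n,\ S_0\setminus X .
\]
This ordering is faithful. For $i\ge1$, no matrix of $F_i$ is live outside $C_i$.
So the ordering solves $(S,F,L)$.

By \eqref{eq:union}, the first and last parts can each be given alternation at most
$\gamma^{2W}\alpha^*$. A gap of $\pi$ splits at most $W$ of the $C_i$. Because of
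the sorting, the others form at most $W+2$ one-sided segments. The total
alternation is at most
$(16W+1)(2\gamma^{2W}+2W+2)\alpha^*\le\gamma^{2W+1}\alpha^*$.
\end{proof}

Let $a(R)$ be the largest number of hyperedges of $H[R]$ that cross a gap of $\pi$,
and let $b(R)$ be the same number for $\sigma$. The \emph{rank} of $R$ is
$a(R)+b(R)\le2W$. Neither term increases when we pass to a subset.

\begin{lemma}\label{lem:slabs}
Let $R$ be a connected region with $|R|\ge2$. If every region $R'$ of smaller rank
has $\alpha(R')\le\alpha^*$, then $\alpha(R)\le\gamma^{21}\alpha^*$.
\end{lemma}

\begin{proof}
Put $a=a(R)$ and $b=b(R)$. Both are positive. Scan $R$ in the order $\pi$, and
repeatedly remove the shortest prefix $B$ with $b(B)=b$. This gives sets
$B_1,\dots,B_n$ with $n\ge1$, and a possibly empty remainder $B_{n+1}$ with
$b(B_{n+1})<b$. For each $i\le n$, choose a gap $g_i$ of $\sigma$ crossed by $b$
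hyperedges of $H[B_i]$. Since $b$ is the maximum,
\begin{equation}\label{eq:saturated}
 \text{every hyperedge of $H[R]$ that crosses $g_i$ lies inside $B_i$.}
\end{equation}
In particular these gaps are distinct, and no hyperedge of $H[R]$ crosses two of
them. They cut $R$ into $\sigma$-intervals, which we call \emph{slabs}.

Let $T$ be a slab, with $g_i$ just before it and $g_j$ just after it. Let $R^-$ and
$R^+$ be the parts of $R$ before $g_i$ and after $g_j$. For the first and last
slabs, omit everything that refers to the missing gap. By connectivity and
\eqref{eq:saturated}, every component of $H[R^-]$ meets $B_i$, and every component
of $H[R^+]$ meets $B_j$.

\emph{Each slab has $\alpha(T)\le\gamma^{20}\alpha^*$.}
Every $B_t$ with $t\le n$ has elements on both sides of $g_t$, so it meets $R^-$ or
$R^+$. Call the following indices \emph{special}: $i$, $j$, $n+1$, the least and
greatest $t\le n$ for which $B_t$ meets $R^-$, and the same two indices for $R^+$.
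There are at most seven. For special $t$, removing the last element of $B_t$ in
$\pi$, if there is one, leaves a set whose $b$-value is below $b$. So $T\cap B_t$
is a disjoint union of at most two regions of smaller rank.

The other indices form at most seven maximal intervals. Let $J$ be one of them, and
put $B_J=\bigcup_{t\in J}B_t$. By symmetry suppose that $B_J$ meets $R^-$. The two
extreme indices for $R^-$ are special, so they lie on opposite sides of $J$. Since
$i\notin J$, one of them, say $t$, lies on the opposite side from $i$. Some
component of $H[R^-]$ meets both $B_t$ and $B_i$. Hence every gap of $\pi$ between
two elements of $B_J$ is crossed by a hyperedge of $H[R^-]$. That hyperedge is not
in $H[T]$, so $a(T\cap B_J)<a$.

Thus $T$ is a disjoint union of at most 21 regions of smaller rank, and
\eqref{eq:union} applies.

\emph{The slabs rarely change sides.}
Fix a gap of $\pi$. Call the slab $T$ \emph{bad} if a hyperedge of $H[T]$ crosses
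this gap, or if the gap splits $B_i$ or $B_j$. At most $W+2$ slabs are bad. Call the
others \emph{good}.

By connectivity and \eqref{eq:saturated}, every component of $H[T]$ meets $B_i$ or
$B_j$. If both $g_i$ and $g_j$ exist, some component meets both sets. For suppose
not, and let $Y$ be the union of $R^-$ and the components that meet $B_i$. A
hyperedge crossing $g_i$ lies in $B_i$ and avoids $R^+$, so it lies in $Y$. A
hyperedge crossing $g_j$ lies in $B_j$ and avoids $R^-$, so it avoids $Y$. Any
other hyperedge lies within one of $R^-$, $T$ and $R^+$. Hence no hyperedge leaves
$Y$, which contradicts connectivity.

It follows that a good slab lies on one side of the fixed gap, together with its
sets $B_i$ and $B_j$. Two adjacent good slabs share one of these sets, so they lie
on the same side. Now cut a given task into its intersections with the slabs, and
solve each one. The result has at most
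$(W+2)\gamma^{20}\alpha^*+W+3\le\gamma^{21}\alpha^*$ segments at every gap of $\pi$.
\end{proof}

\begin{corollary}\label{cor:structure}
If $\opt(\cP)\le k$, then some schedule has peak at most $\rho(p)k$ and alternation
at most $\alpha_0$.
\end{corollary}

\begin{proof}
The components of a region of rank 0 are singletons. By Lemmas~\ref{lem:components}
and~\ref{lem:slabs} and induction, a region of rank $n$ has
$\alpha\le\gamma^{(2W+22)(n+1)}$. Apply this to the region $E$ and the task
$(E,V,0)$.
\end{proof}

\subsection{Running Time Analysis}\label{sec:time}
We now describe line 4 of Algorithm~\ref{alg:main}. Write
$\pi=(e_1,\dots,e_m,e_\infty)$ and $K=\lfloor\rho(p)k\rfloor$. A \emph{draft} at
stage $i$ is an ordering of $e_1,\dots,e_i$ together with at most $\alpha_0+1$
\emph{holes} $\square$. At stage 0 there is just one hole. To insert the next
expression $e$, we replace one hole by $e$, $\square e$, $e\square$ or
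$\square e\square$. At stage $m$ we require a single hole, at the end, and replace
it by $e_\infty$. Every schedule of alternation at most $\alpha_0$ arises in this
way: its draft at stage $i$ is obtained by contracting each maximal segment of
uninserted expressions to a hole.

A matrix is \emph{complete} if all its uses have been inserted, and \emph{pending}
if some but not all have. At most $W$ matrices are pending. Label each entry of a
draft, holes included, by the total footprint of the complete matrices that are
live there. Discard the draft if a coordinate of a label exceeds $K$, or if some
reader precedes the corresponding writer. The final drafts that survive are
schedules of peak at most $K$, and no draft of such a schedule is discarded.

The \emph{sketch} of a draft is obtained as follows. For each pending matrix, mark
its first and last uses in the draft. Merge each maximal sequence of unmarked
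expressions into one entry, labeled by the coordinatewise maximum of their labels.
Then forget the names of the expressions. A sketch has $O(\alpha_0+W)$ entries, at
most $2W$ marks, and labels in $\{0,\dots,K\}^p$. So the number of sketches at each
stage is bounded by a computable function of $k$ and $p$.

The sketch and the chosen insertion determine whether the new draft survives, and
they determine its sketch. The new entries inherit the label of the hole, and marks
can move only to the new expression. A dependency that involves the new expression
is checked against the marked first use of the matrix, which is its writer if the
writer has been inserted. A matrix that becomes complete adds its footprint to all
entries from its first use to its last. This range contains each merged entry
entirely or not at all, so the maxima are updated correctly. It therefore suffices
to keep one draft for each sketch.

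\begin{theorem}\label{thm:upper}
There is a computable function $g$ with the following property. Given a program
$\cP$ on $p\ge2$ nodes and an integer $k\ge1$, Algorithm~\ref{alg:main} runs in time
$g(k,p)|\cP|^{O(1)}$. It either returns a schedule of peak at most
$(\log p+\log\log(2p)+2)k$, or correctly reports that $\opt(\cP)>k$.
\end{theorem}

\begin{proof}
A path decomposition with bags of size at most $pk$ can be found, or shown not to
exist, in time linear in the size of the graph times a computable function of $pk$
\cite{B96,BK96}. The dynamic program has $m+1$ insertion steps, and at each step it
keeps a number of drafts bounded in terms of $k$ and $p$. Any schedule it returns
has peak at most $K$. If $\opt(\cP)\le k$, it finds one by
Corollary~\ref{cor:structure}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} place the best fixed parameter ratio
at $\log p\pm O(\log\log p)$, unless $\mathrm{FPT}=\mathrm W[1]$. The function $g$
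is far too large for practical use. For small $p$ it is better to take
$w=(1,\dots,1)$ and $\Psi(L,v)=\sum_j(L_j+v_j)$, and to require $\Psi\le p$ in a
task. Lemma~\ref{lem:potential} is then immediate, and the same proof gives the
ratio $p$. Under the same assumption, the threshold for two nodes thus lies between
$3/2$ and $2$. We leave its exact value open.
\end{remark}

\end{document}
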